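# Distillation of Entangled Data Sets from Unentangled Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum no-free-lunch (NFL) theorem states that $t$ training states of Schmidt rank $r$ can determine a $d$-dimensional unitary only if $rt\ge d$. It concerns one task and allows unlimited copies of each state, so it leaves open what entangled data are worth when every copy is counted. In this Letter, we answer this question for all tasks at once. For any fixed $\gamma>0$ and large $d$, we show that $(1+\gamma)N+O((d/r)^{1+\gamma})$ copies of rank-$r$ training data can be converted into $N$ copies of the maximally entangled training state, with small error and without knowledge of the unitary. This holds even for $r=1$, and both terms are optimal up to $\gamma$. To leading order, entanglement therefore saves a one-time cost of about $d$ copies and nothing per copy. We also show that, for every prior, $2N$ product states carry essentially as much Holevo information about the unitary as $N$ maximally entangled ones.

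*Introduction.—*Learning theory measures the difficulty of a problem by the amount of data needed to solve it. In quantum machine learning, data also differ in kind, because a training state may be entangled with a reference system. A theory of quantum data should say how the different kinds compare.

Sharma et al. [1], extending Ref. [2], gave such a comparison. Their NFL theorem bounds the risk of learning a random unitary in terms of the product $rt$, where $t$ is the number of training states and $r$ is their Schmidt rank. One maximally entangled state is then worth exponentially many unentangled ones. Their learner has unlimited access to each state, and they named finite accuracy as an open problem.

Later work has counted copies for particular tasks. With restricted measurements, entangled data can increase the prediction error [3]. A generic unitary can be learned in diamond distance with the optimal order of queries and no reference [4]. For circuits of bounded size, Ref. [5] gives copy bounds both with and without a reference. References [6,7] compare the risks attached to different input ensembles. Each of these results depends on its loss function, and none turns one kind of data into another.

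In this Letter, we give such a conversion. Our main result is that a learner holding the outputs of an unknown unitary on *unentangled* inputs can produce its outputs on *maximally entangled* inputs, with no further use of the unitary. After about $d$ copies, where $d$ is the dimension, the conversion runs at a rate arbitrarily close to one. Every protocol that uses maximally entangled data, including protocols with quantum outputs, can thus be run on unentangled data.

The closest earlier work is in the resource theory of asymmetry. The criterion for converting pure states that we use goes back to Refs. [8,9]. Yamaguchi et al. [10] determined the conversion rate for a fixed compact group as the number of copies tends to infinity. That limit does not say how many copies are needed when $d$ is exponentially large. We show that nearly $d$ suffice, although a unitary has $d^2$ parameters. The idea that permutations can replace a reference system is taken from Ref. [11], where the inputs are entangled across uses of the unitary. Reference [12] emulates a unitary from input-output samples, at a cost polynomial in the dimension of their span.

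We first recall the NFL theorem, and then state our results and their implications. All proofs are in the Supplemental Material.

*Results.—*Let $U$ be an unknown unitary on $n$ qubits, acting on $\mathcal H_{\mathcal X}$ of dimension $d=2^n$. A training set consists of $t$ known input states $|\psi_j\rangle\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal R}$ of Schmidt rank at most $r$. The learner receives copies of the outputs $(U\otimes\mathbb 1)|\psi_j\rangle$. We write $M$ for the total number of copies, which is also the number of uses of $U$.

The risk $R_U(V)$ of a hypothesis $V$ is its infidelity with $U$, averaged over Haar-random inputs. For Haar-random $U$ and perfect training, Ref. [1] proves

$$\mathbb E\,R_U(V)\ \ge\ 1-\frac{r^2t^2+d+1}{d(d+1)}. \tag{1}$$

The bound vanishes for $r=d$ and $t=1$. The training output can then be taken to be the Choi state $|\Phi_U\rangle=d^{-1/2}\sum_xU|x\rangle\otimes|x\rangle$.

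We say that the data can be *converted into $N$ Choi states with error $\epsilon$* if there is a quantum channel, independent of $U$, whose output is within trace distance $\epsilon$ of $|\Phi_U\rangle^{\otimes N}$ for every $U$. Tomography is a poor way to do this. An estimate from $M$ copies has infidelity of order $d^2/M$, so preparing $N$ Choi states from it costs of order $d^2N$ copies.

*Conversion theorem.—*Our main result replaces this product by a sum.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $d\ge C$, $1\le r\le d$, $N\ge1$ and $0<\epsilon<1$. There is a training set of $t\le Cd/r$ states of Schmidt rank at most $r$ for which*

$$M\ \le\ (1+\gamma)N+C\,(d/r)^{1+\gamma}\epsilon^{-\gamma} \tag{2}$$

*copies can be converted into $N$ Choi states with error $\epsilon$.*

The number of training states is optimal up to a constant, and both terms in (2) are optimal up to $\gamma$.

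**Theorem 2.** *Every conversion into $N\ge1$ Choi states with error $\epsilon$ satisfies*

$$rt\ge(1-\epsilon)d\qquad\text{and}\qquad M\ge(1-9\epsilon)N .$$

The proof of Theorem 1 starts from the fact that permuting the outputs has the same effect as permuting the inputs. Two data sets are therefore interconvertible when their inputs look alike after a random shuffle. We apply this first inside subspaces of constant dimension, where we make the error smaller than any inverse power of the number of copies. What remains is a classical problem about histograms. We solve it by arranging the subspaces as an expander and using discrete Gaussians on lattices.

The target data need not be maximally entangled. Let $\mathcal D$ be any distribution of pure states on $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal R}$, with average marginal $\bar\rho$ on $\mathcal X$. An *example* from $\mathcal D$ is a description of a state $|\psi\rangle\sim\mathcal D$ together with one copy of $(U\otimes\mathbb 1)|\psi\rangle$.

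**Corollary.** *Let $\gamma\in(0,1)$, and let $d\ge C$ with $C$ depending only on $\gamma$. Then $N$ independent examples from $\mathcal D$ can be produced with error $\epsilon$ from each of the following:*

1. *the data of Theorem 1, if $\bar\rho=\mathbb 1/d$;*
2. *$(1+\gamma)N+Cd^{1+\gamma}\epsilon^{-\gamma}$ copies of suitable data of Schmidt rank at most $C$;*
3. *$C_0N+Cd^{1+\gamma}\epsilon^{-\gamma}$ copies of suitable data of Schmidt rank one, where $C_0$ is an absolute constant.*

*Implications of results.—*Theorem 1 refers to no prior, hypothesis class or loss. Any procedure that uses $N$ Choi states can be run on the converted data, and its output changes by at most $\epsilon$ in trace distance. This covers learning, property testing, Bell sampling, and the storage and retrieval of $U$. The exchange rate $rt\approx d$ in (1) thus corresponds to a physical conversion between data sets.

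The theorem also separates two effects of entanglement. Raising $r$ lowers the one-time cost from about $d$ to about $d/r$, but it leaves the cost per copy unchanged. For any task with $N\ge d^{1.01}$, maximally entangled data save only a vanishing fraction of the copies as $d$ grows. Learning a generic unitary to small constant risk is such a task, since it needs $\Omega(d^2)$ copies [5].

For $M\ll d/r$ no conversion exists, but we can still compare information. Fix any prior on $U$. Let $I_{\rm Choi}(N)$ be the Holevo information about $U$ in $N$ Choi states. Let $I_{\rm prod}(M)$ be the same quantity for $M$ known inputs, drawn independently and uniformly from $\{|0\rangle,|1\rangle\}^{\otimes n}\cup\{|+\rangle,|-\rangle\}^{\otimes n}$.

**Theorem 3.** *For every prior and every $N\ge1$,*

$$I_{\rm prod}(2N)\ \ge\ \Big(1-\frac1{\sqrt{2\pi N}}\Big)I_{\rm Choi}(N).$$

*The factor two cannot be reduced, even with other unentangled inputs.*

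In this measure, the doubling achieved by superdense coding [13] is essentially the largest gain that Choi states can give.

*Implementations.—*The training states in Theorem 1 are simple. For $r=1$, each is a superposition of a constant number of computational basis states. For larger $r$, one appends Bell pairs shared with the reference.

The mechanism is visible for a single qubit. Send the three states $(|0\rangle+e^{2\pi ik/3}|1\rangle)/\sqrt2$, $k=0,1,2$, through $U$ and measure the total spin. The outcome is $1/2$ with probability $3/4$. The shuffled input is then maximally mixed on the spin-$1/2$ sector, by the symmetry of the triangle. A singlet together with a maximally mixed qubit has the same shuffled state. Lemma 1 below therefore turns the three outputs into one exact Choi state. We report no hardware or numerical experiments.

*Discussion.—*Entanglement with a reference greatly reduces the number of *distinct* states needed to learn a unitary [1]. We have shown that, beyond a one-time cost, its effect on the number of *copies* is at most a constant factor. For maximally entangled data the factor tends to one.

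Several issues remain. Our channel acts jointly on all copies, and we prove that it exists without bounding its gate complexity. We do not know whether the factor $(d/r)^\gamma$ can be removed, or whether independent Haar-random inputs do as well as our designed ones. Our results concern data that are independent across uses of $U$, and do not cover sequential queries or inputs entangled across uses. Finally, the proof needs a noiseless process, because an environment would retain a record of the order of the copies. Finding how the conversion degrades with noise is a natural next step.

---

# Supplemental Material

Section A reduces conversion to a statement about input states. Sections B and C prove the tools, and Section D proves Theorem 1. Sections E, F and G prove the Corollary and Theorems 2 and 3.

The constants $C,c>0$ may change from line to line. They may depend on the parameters $\gamma$, $D$ and $K$, but never on $d$, $r$, $m$, $N$ or $\epsilon$. We write $\tau_d=\mathbb 1/d$ and $\psi=|\psi\rangle\langle\psi|$.

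## A. Reduction to Input States

Let $\rho$ be a state of $M$ input systems. The *data of $\rho$* is the state $(U^{\otimes M}\otimes\mathbb 1)|\rho\rangle$, where $|\rho\rangle$ is a purification. Let $\mathrm{sym}(\rho)$ be the average of $\rho$ over all permutations of the $M$ systems.

We write $\rho\approx_\delta\rho'$ if $\mathrm{sym}(\rho)$ and $\mathrm{sym}(\rho')$ are within trace distance $\delta$. Since $\mathrm{sym}(\rho\otimes\sigma)=\mathrm{sym}(\mathrm{sym}\,\rho\otimes\mathrm{sym}\,\sigma)$, errors add under tensor products. The order of tensor factors is irrelevant.

The following lemma is a form of the criterion of Refs. [8,9].

**Lemma 1.** *If $\rho\approx_\delta\rho'$, then a channel independent of $U$ maps the data of $\rho$ to within trace distance $\sqrt{2\delta}$ of the data of $\rho'$.*

*Proof.* Append a register in the uniform superposition of all permutations, and permute the $M$ systems controlled on it. This turns $|\rho\rangle$ into a purification of $\mathrm{sym}(\rho)$. The same operation turns $|\rho'\rangle$ into a purification of $\mathrm{sym}(\rho')$.

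By Uhlmann's theorem, a unitary on the purifying registers, padded with ancillas, maps the first state to one whose overlap with the second is at least $1-\delta$. Apply it, undo the controlled permutation, and discard the permutation register. The result is within trace distance $\sqrt{1-(1-\delta)^2}\le\sqrt{2\delta}$ of $|\rho'\rangle$. Every step commutes with $U^{\otimes M}$, so the same holds for the data. ∎

The data of $\tau_d^{\otimes N}\otimes\eta$ contains $|\Phi_U\rangle^{\otimes N}$ as a tensor factor, whatever the state $\eta$ is. We therefore look for pure states whose product is $\approx_\delta\tau_d^{\otimes N}\otimes\eta$.

## B. Conversion in Constant Dimension

We will use about $d$ local conversions, so each needs a very small error. To obtain this, we choose $\eta$ to match all moments up to a high order.

**Lemma 2.** *Let $V$ be a finite-dimensional Euclidean space. Let $\varphi$ be real-analytic near $0\in V$, with $\varphi(h)=\frac12Q(h)+O(|h|^3)$ and $Q$ a positive definite quadratic form.*

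*For each $\xi\in V$ and all large integers $L$, let $g_{\xi,L}$ be a real-analytic function with $g_{\xi,L}(0)=1$. Suppose that the Taylor coefficients of $h\mapsto g_{\xi,L}(h/\sqrt L)$ converge to those of $e^{\langle\xi,h\rangle}$ as $L\to\infty$.*

*Then for every $J$ there are an $L$ and a finite convex combination of the $g_{\xi,L}$ with the same Taylor polynomial of degree $J$ as $e^{L\varphi}$.*

*Proof.* Work in the affine space of real polynomials of degree at most $J$ with constant term $1$. Let $T(\xi)$ and $T_*$ be the Taylor polynomials of $e^{\langle\xi,h\rangle}$ and $e^{Q(h)/2}$. Then $T_*=\mathbb E\,T(\xi)$ for Gaussian $\xi$ with covariance $Q$.

Suppose that $T_*$ is not interior to the convex hull of the $T(\xi)$. Then some nonconstant affine functional $\ell$ satisfies $\ell(T(\xi))\ge0=\ell(T_*)$ for all $\xi$. The coefficients of $T(\xi)$ are nonzero multiples of the monomials in $\xi$, so $\ell(T(\xi))$ is a nonzero polynomial. It is nonnegative and has Gaussian mean zero, which is impossible.

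Hence $T_*$ is interior to the convex hull of finitely many $T(\xi_i)$. It remains in the hull when all these points, including $T_*$, are slightly perturbed. As $L\to\infty$, the Taylor polynomials of $g_{\xi_i,L}(h/\sqrt L)$ and $e^{L\varphi(h/\sqrt L)}$ tend to $T(\xi_i)$ and $T_*$. Take $L$ large and undo the scaling of $h$. ∎

Let $D\ge8$ be a power of two. Let $\mathcal M$ be the $D(D+1)$ vectors of a complete set of mutually unbiased bases of $\mathbb C^D$ [14]. They form a 2-design, so for every matrix $A$,

$$\sum_{\psi\in\mathcal M}\psi=(D+1)\mathbb 1,\qquad \sum_{\psi\in\mathcal M}|\langle\psi|A|\psi\rangle|^2=\mathrm{Tr}A^\dagger A+|\mathrm{Tr}A|^2. \tag{S1}$$

**Lemma 3.** *For every $K$ there is an $L$ such that, for each multiple $m$ of $L$, some state $\eta$ of $2mD$ systems satisfies*

$$\bigotimes_{\psi\in\mathcal M}\psi^{\otimes m}\ \approx_\delta\ \tau_D^{\otimes mD(D-1)}\otimes\eta,\qquad\delta=Cm^{-K}.$$

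*Proof.* For a state $\rho$ of $k$ systems, put $\chi_\rho(W)=\mathrm{Tr}(\rho W^{\otimes k})$. This function is multiplicative under tensor products and is unchanged by $\mathrm{sym}$.

*From $\chi$ to the trace norm.* We first show that

$$\|\mathrm{sym}\,\rho-\mathrm{sym}\,\rho'\|_1\le(k+1)^{D^2}\sup_{W\in U(D)}|\chi_\rho(W)-\chi_{\rho'}(W)|. \tag{S2}$$

The left side equals $\mathrm{Tr}\,Y(\rho-\rho')$ for a permutation-invariant $Y$ with $\|Y\|\le1$. By Schur–Weyl duality, $Y=\bigoplus_\lambda Y_\lambda\otimes\mathbb 1$, where $Y_\lambda$ acts on an irreducible representation $\pi_\lambda$ of $U(D)$ of dimension $d_\lambda$. Schur orthogonality gives

$$Y=\int y(W)\,W^{\otimes k}\,dW,\qquad y(W)=\sum_\lambda d_\lambda\mathrm{Tr}[Y_\lambda\pi_\lambda(W)^\dagger].$$

Since $|y|\le\sum_\lambda d_\lambda^2=\binom{k+D^2-1}{k}\le(k+1)^{D^2}$, we obtain (S2).

*Choice of $\eta$.* Let $V$ be the space of traceless Hermitian matrices, and define

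$$\varphi(H)=\sum_{\psi\in\mathcal M}\log\langle\psi|e^H|\psi\rangle-D(D-1)\log\frac{\mathrm{Tr}\,e^H}{D}.$$

By (S1), the linear term vanishes and the quadratic term is $\frac12[D-(D-1)]\mathrm{Tr}H^2=\frac12\mathrm{Tr}H^2$.

For $\xi\in V$ and large $L$, let $\ell=D\lfloor L^{3/4}\rfloor$. Then $\omega=\tau_D+\xi\sqrt L/\ell$ is a state. Let $\eta_{\xi,L}$ be the state of $2DL$ systems made of $\ell$ copies of $\omega$ and $2L-\ell/D$ copies of the antisymmetric state of $D$ systems. The antisymmetric state has $\chi(e^H)=\det e^H=1$. Therefore

$$g_{\xi,L}(H):=\chi_{\eta_{\xi,L}}(e^H)=(\mathrm{Tr}\,\omega e^H)^\ell .$$

We have $\mathrm{Tr}\,\omega e^{h/\sqrt L}=1+\langle\xi,h\rangle/\ell+O(1/L)$ and $\ell/L\to0$. Thus $g_{\xi,L}(h/\sqrt L)\to e^{\langle\xi,h\rangle}$ uniformly on bounded complex sets, and the Taylor coefficients converge.

Lemma 2 now gives an $L$ and a mixture $\eta_0$ of the $\eta_{\xi,L}$ for which the functions

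$$a(W)=\prod_{\psi\in\mathcal M}\langle\psi|W|\psi\rangle^L,\qquad b(W)=\Big(\frac{\mathrm{Tr}\,W}{D}\Big)^{LD(D-1)}\chi_{\eta_0}(W)$$

satisfy $a(e^{iH})-b(e^{iH})=O(|H|^{J+1})$. Put $q=m/L$ and $\eta=\eta_0^{\otimes q}$. The two states in the lemma then have $\chi=a^q$ and $\chi=b^q$.

*Error.* Both $a$ and $b$ are homogeneous of degree $LD(D+1)$ and are bounded by $1$ on $U(D)$. If $W$ has eigenvalues $w_i$, let

$$u=1-\Big|\frac{\mathrm{Tr}\,W}{D}\Big|^2=\frac1{2D^2}\sum_{i,j}|w_i-w_j|^2.$$

Suppose that $u\le m^{-2/3}$, with $m$ large. Then $W$ is a phase times $e^{iH}$, with $H$ traceless and $|H|\le Cm^{-1/3}$. Hence $|a^q-b^q|\le q|a-b|\le Cm^{1-(J+1)/3}$.

Suppose instead that $u>m^{-2/3}$. By (S1), $\sum_\psi(1-|\langle\psi|W|\psi\rangle|^2)=D^2u$, so $|a|^2\le e^{-LD^2u}$. Also $|b|^2\le(1-u)^{LD(D-1)}$. Both $|a^q|$ and $|b^q|$ are therefore at most $e^{-cm^{1/3}}$.

Taking $J=3(K+D^2+1)$ and applying (S2) proves the lemma. ∎

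## C. Integer Random Vectors

A *discrete Gaussian with parameter $\sigma^2$* is the law on $\mathbb Z$ with weights proportional to $e^{-f^2/2\sigma^2}$. We call a quantity *negligible* if it is $O(m^{-K})$ for every $K$.

A sequence of random vectors $A_m\in\mathbb Z^k$, with $k$ fixed, is *regular with covariance $Q>0$* if there is a real-analytic $\varphi(h)=\frac12Q(h)+O(|h|^3)$ such that:

- $\mathbb E\,e^{i\langle\theta,A_m\rangle}-e^{m\varphi(i\theta)}$ is negligible, uniformly for $|\theta|\le m^{-1/3}$;
- $\mathbb E\,e^{i\langle\theta,A_m\rangle}$ is negligible, uniformly on the rest of $[-\pi,\pi]^k$;
- $\mathbb P(|A_m|>m)$ is negligible.

We use four examples. In the last two, we identify the zero-sum vectors of $\mathbb Z^D$ with $\mathbb Z^{D-1}$ by dropping one coordinate, and $\Pi_D$ is the projector onto zero-sum vectors.

**(a)** A centered Poisson variable of integer mean $\kappa m$ is regular with covariance $\kappa$.

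**(b)** A discrete Gaussian with parameter $\kappa m$ is regular with covariance $\kappa$. Indeed, Poisson summation shows that its characteristic function on $[-\pi,\pi]$ is $e^{-\kappa m\theta^2/2}+O(e^{-cm})$.

**(c)** The centered histogram of $mD(D-1)$ independent uniform letters from a $D$-set is regular with covariance $(D-1)\Pi_D$.

**(d)** Let $f_{xy}$ be independent discrete Gaussians with parameter $\kappa m$, and let $\mathbf e_x$ be the coordinate vectors. Then $\sum_{x<y}f_{xy}(\mathbf e_x-\mathbf e_y)$ is regular with covariance $\kappa D\,\Pi_D$, by (b).

**Lemma 4.** *Let $A_m$ and $A'_m$ be regular with covariances $Q>Q'$. For every $K$ there is an $L$ such that, for each multiple $m$ of $L$, the law of $A_m$ is within total variation distance $Cm^{-K}$ of the law of $A'_m+Y_m$. Here $Y_m$ is an integer random vector independent of $A'_m$.*

*Proof.* Apply Lemma 2 to $\varphi-\varphi'$, with $g_{\xi,L}(h)=\exp\langle\lfloor\sqrt L\,\xi\rfloor,h\rangle$. This gives a finitely supported integer vector $Y$ with

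$$e^{L\varphi(i\theta)}-e^{L\varphi'(i\theta)}\,\mathbb E\,e^{i\langle\theta,Y\rangle}=O(|\theta|^{J+1}).$$

Both terms have modulus at most $1$ for small $\theta$. Let $Y_m$ be the sum of $m/L$ independent copies of $Y$.

For $|\theta|\le m^{-1/3}$, the characteristic functions of $A_m$ and $A'_m+Y_m$ differ by $O(m^{1-(J+1)/3})$. Elsewhere both are negligible. By Fourier inversion, the two probabilities of any single point differ by $O(m^{1-(J+1)/3})$. Both laws put all but negligible mass on a common set of $O(m^k)$ points. Take $J=3(K+k+1)$. ∎

The next lemma is the smoothing property of lattice Gaussians [15]. Our use of it in Section D follows the convolution argument of Ref. [16].

**Lemma 5.** *Let $\Lambda$ be a lattice of rank $k$ with a basis of vectors of length at most $\beta\le1$. For every $w$ in its span,*

$$\sum_{v\in\Lambda}e^{-|v+w|^2/2}=\frac{(2\pi)^{k/2}}{\det\Lambda}\,\big(1\pm3e^{-2\pi^2/\beta^2}\big)^k.$$

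*Proof.* For $0<b\le\beta$ and real $x$, Poisson summation gives

$$\sum_{j\in\mathbb Z}e^{-(bj+x)^2/2}=\frac{\sqrt{2\pi}}{b}\big(1\pm3e^{-2\pi^2/\beta^2}\big).$$

Expand $|v+w|^2$ in the Gram–Schmidt basis, whose vectors have lengths at most $\beta$ and product of lengths $\det\Lambda$. Sum over the coefficient of the first basis vector, then the second, and so on. ∎

## D. Proof of the Conversion Theorem

**Proposition.** *Let $D\ge8$ be a power of two and let $K\ge1$. There is an $L$ such that the following holds for every power of two $d\ge D$. There are $t=dD(D+1)$ pure states $\psi_j$ in $\mathbb C^d$, each a superposition of at most $D$ basis vectors, such that for each multiple $m$ of $L$ some state $\eta$ satisfies*

$$\bigotimes_{j=1}^t\psi_j^{\otimes m}\ \approx_\delta\ \tau_d^{\otimes dmD(D-7)}\otimes\eta,\qquad\delta=Cd\,\big(m^{-K}+e^{-cm/\log d}\big).$$

*Proof.* Take $L$ to be a common multiple of the values supplied by Lemmas 3 and 4 below. We may assume $\delta<1$, so that $m\ge C\log d$. Let $\mathbf 1$ be the all-ones vector in $\mathbb R^d$, and let $\Pi$ be the projector onto zero-sum vectors.

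**Step 1: The blocks.** Repeated 2-lifts of the complete bipartite graph $K_{D,D}$ give a simple $D$-regular bipartite Ramanujan graph with $d$ vertices on each side [17]. This means that its $d\times d$ biadjacency matrix $B$ has second singular value at most $2\sqrt{D-1}$.

Regard the columns of $B$ as $d$ *blocks* $e\subset\{1,\dots,d\}$. Each block has $D$ elements, and each element lies in $D$ blocks. Let $\Pi_e$ project onto the zero-sum vectors supported on $e$. Then

$$\sum_e\Pi_e=D\,\mathbb 1-\frac{BB^T}{D}\ \ge\ (D-4)\,\Pi. \tag{S3}$$

Form a multigraph on $\{1,\dots,d\}$ by placing a complete graph on each block. The stochastic matrix $BB^T/D^2$ has norm at most $1/2$ on zero-sum vectors. Its $k$th power therefore has entries at least $1/d-2^{-k}$. Hence the multigraph is connected and has diameter at most $\log_2d+1$.

**Step 2: From pure states to histograms.** The training states are the vectors of $\mathcal M$, placed in $\mathrm{span}\{|x\rangle:x\in e\}$ for each block $e$. Let $\tau_e$ be the maximally mixed state of this span. Lemma 3 gives

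$$\bigotimes_j\psi_j^{\otimes m}\ \approx_{Cdm^{-K}}\ \bigotimes_e\tau_e^{\otimes mD(D-1)}\otimes\bigotimes_e\eta_e. \tag{S4}$$

The first factor on the right is diagonal, so it describes a random string of $M'=dmD(D-1)$ letters. Let $\nu\in\mathbb Z^d$ be the histogram of this string. A shuffled string is uniform given its histogram. Thus two diagonal states are $\approx_\delta$ whenever their histograms are within total variation distance $\delta$.

Put $N=dmD(D-7)$. It now suffices to approximate the law of $\nu$ by that of $X^\circ+R^\circ$. Here $X^\circ$ must be the histogram of $N$ independent uniform letters, and $R^\circ$ must be an independent random histogram of $M'-N$ letters.

**Step 3: From histograms to Gaussian flows.** Orient the edges of the multigraph, and let $\partial$ be its signed incidence matrix. Let $f$ assign to each edge an independent discrete Gaussian with parameter $\sigma^2=m(D-2)/D$.

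Apply Lemma 4 in each block to examples (c) and (d), whose covariances are $(D-1)\Pi_e$ and $(D-2)\Pi_e$. Up to total variation distance $Cdm^{-K}$, the histogram $\nu$ has the law of

$$mD(D-1)\,\mathbf 1+\partial f+\sum_eY_e, \tag{S5}$$

where the integer vectors $Y_e$ are independent of $f$. Define $\Gamma=\sigma^2\partial\partial^T$. By (S3),

$$\Gamma=m(D-2)\sum_e\Pi_e\ \ge\ m(D-2)(D-4)\,\Pi.$$

All matrix inverses below are taken on the zero-sum subspace.

**Step 4: From flows to independent Gaussians.** Let $\Lambda_0$ be the lattice of zero-sum integer vectors. Let $p$ be the law on $\Lambda_0$ with $p(v)\propto e^{-v^T\Gamma^{-1}v/2}$, and put $\delta'=Cd\,e^{-cm/\log d}$. We show that two different random vectors both have laws within $\delta'$ of $p$.

The first is $\partial f$. Since the multigraph is connected, the integer solutions of $\partial f=v$ form a coset of the cycle lattice for each $v\in\Lambda_0$. On this coset,

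$$|f|^2/\sigma^2=v^T\Gamma^{-1}v+|f_{\rm cyc}|^2/\sigma^2,$$

where $f_{\rm cyc}$ is the orthogonal projection of $f$ onto $\ker\partial$.

The cycle lattice has rank at most $dD^2$. The fundamental cycles of a breadth-first spanning tree form a basis of it, with squared lengths at most $2\log_2d+3$. By Lemma 5, the sum of $e^{-|f_{\rm cyc}|^2/2\sigma^2}$ over the coset is independent of $v$ up to a factor $1\pm\delta'$. So the law of $\partial f$ is within $\delta'$ of $p$, after adjusting the constant in $\delta'$.

To define the second vector, put

$$\mu=mD(D-6),\qquad s^2=\mu+m,\qquad\Gamma'=\Gamma-s^2\Pi\ \ge\ 7m\,\Pi.$$

Let $Z\in\mathbb Z^d$ have independent discrete Gaussian entries with parameter $s^2$, and let $k=\sum_xZ_x$. Given $k$, draw $\zeta$ independently of $Z$ from the integer vectors with sum $-k$, with weights

$$\exp\!\big[-\tfrac12(\Pi\zeta)^T\Gamma'^{-1}\Pi\zeta\big].$$

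Given $k$, the vector $Z$ has weights $e^{-|\Pi z|^2/2s^2}$. Completing the square, we find for $v\in\Lambda_0$ that

$$\mathbb P(Z+\zeta=v\mid k)\ \propto\ e^{-v^T\Gamma^{-1}v/2}\sum_{z:\,\sum_xz_x=k}\exp\!\Big[-\tfrac12(\Pi z-w)^T\big(s^{-2}\Pi+\Gamma'^{-1}\big)(\Pi z-w)\Big],$$

where $w=s^2\Gamma^{-1}v$.

The vectors $\Pi z$ range over a translate of $\Lambda_0$. In the quadratic form $s^{-2}\Pi+\Gamma'^{-1}$, the basis vectors $\mathbf e_x-\mathbf e_1$ of $\Lambda_0$ have squared length at most $4/m$. By Lemma 5, the sum is independent of $v$ up to a factor $1\pm\delta'$. So the law of $Z+\zeta$ is also within $\delta'$ of $p$.

We may therefore replace $\partial f$ by $Z+\zeta$ in (S5), at cost $2\delta'$.

**Step 5: From independent Gaussians to uniform letters.** Apply Lemma 4 in each coordinate to examples (b) and (a), using $s^2=\mu+m$. At cost $Cdm^{-K}$, we may replace $Z$ by $X-\mu\mathbf 1+Y'$. Here $X$ has independent Poisson entries of mean $\mu$, and $Y'$ is independent of $X$. The vector $\zeta$ is drawn as before from the sum of this new vector.

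Up to total variation distance $\delta$, the histogram $\nu$ now has the law of $X+R$, where

$$R=5mD\,\mathbf 1+Y'+\zeta+\sum_eY_e.$$

The vector $R$ depends on $X$ only through $N'=\sum_xX_x$. Given $N'$, the vector $X$ is the histogram of $N'$ independent uniform letters.

Each $\nu_x$ is binomial with mean $mD(D-1)$, each $X_x$ is Poisson with mean $mD(D-6)$, and $N'$ is Poisson with mean $dmD(D-6)$. By Chernoff bounds, the following hold except with probability $C\delta$:

$$(X+R)_x\ge mD(D-3)\ge X_x\ \text{ for all }x,\qquad\sum_x(X+R)_x=M',\qquad N'\ge N.$$

In particular, $R$ has nonnegative entries on this event.

Realize $X$ as the histogram of the first $N'$ letters of an infinite uniform sequence that is independent of $(N',R)$. Let $X^\circ$ be the histogram of the first $N$ letters. Let $R^\circ$ be $R$ plus the histogram of letters $N+1,\dots,N'$. Then $X^\circ$ and $R^\circ$ are independent. On the event above, $X^\circ+R^\circ=X+R$, and $R^\circ$ is a histogram of $M'-N$ letters.

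Whenever $R^\circ$ is not such a histogram, replace it by a fixed one. This preserves independence and costs at most $C\delta$. Together with (S4), this proves the Proposition. ∎

*Proof of Theorem 1.* Choose a power of two $D\ge8$ with $8/(D-7)\le\gamma$, and take $K=\lceil2/\gamma\rceil$. We assume $d\ge D$.

Let $d'$ be the least power of two with $d'\ge\max(D,d/r)$. Then $d'\le d$ and $d'\le Dd/r$. Write $\mathcal H_{\mathcal X}=\mathbb C^{d'}\otimes\mathbb C^{d/d'}$.

Use the states of the Proposition on the first factor, and entangle the second factor maximally with the reference. This gives $t=d'D(D+1)\le Cd/r$ states of Schmidt rank $d/d'\le r$. The second factors contribute the permutation-invariant state $\tau_{d/d'}^{\otimes M}$, where $M=tm$. Hence the full input is $\approx_\delta\tau_d^{\otimes d'mD(D-7)}\otimes\eta'$ for some $\eta'$, with $\delta=Cd'(m^{-K}+e^{-cm/\log d'})$.

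Let $m$ be the least multiple of $L$ with

$$m\ge\frac{N}{d'D(D-7)}\qquad\text{and}\qquad m\ge C_1(d'/\epsilon)^\gamma.$$

For a large enough constant $C_1$ we have $\delta\le\epsilon^2/2$. Lemma 1 then gives at least $N$ Choi states with error $\epsilon$, and we discard any surplus. Finally,

$$M=d'mD(D+1)\le\frac{D+1}{D-7}\,N+Cd'(d'/\epsilon)^\gamma,$$

which implies (2). ∎

## E. Arbitrary Training Distributions

We use steering [18]. Suppose that $|\Theta\rangle$ purifies a state $\sigma$ on $\mathcal X$ with $\sigma\ge p\bar\rho$. Almost every $|\psi\rangle\sim\mathcal D$ equals $(\mathbb 1\otimes F_\psi)|\Theta\rangle$ for an operator $F_\psi$ on the support of the purifying system. The condition $\sigma\ge p\bar\rho$ is equivalent to $p\,\mathbb E\,F_\psi^\dagger F_\psi\le\mathbb 1$.

An instrument on the purifying system therefore turns $(U\otimes\mathbb 1)|\Theta\rangle$ into an example from $\mathcal D$. It succeeds with probability $p$, and success is heralded. Taking $\sigma=\bar\rho=\tau_d$ and $p=1$ proves part 1.

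For part 2, write $\bar\rho=\sum_x\rho_x|x\rangle\langle x|$. Let $d'$ be the least power of two with $d'\ge d/\gamma$. Choose integers $k_x\ge(d'-d)\rho_x$ with $\sum_xk_x=d'$. With an auxiliary system $\mathcal F$ held by the learner, define

$$\mathcal K=\bigoplus_x|x\rangle\otimes\mathbb C^{k_x}\ \subset\ \mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal F}.$$

The maximally mixed state of $\mathcal K$ has marginal $\sigma\ge(1-\gamma)\bar\rho$ on $\mathcal X$.

Apply the Proposition in $\mathcal K$, and apply Lemma 1 to the unitary $U\otimes\mathbb 1_{\mathcal F}$, with parameters chosen as in Section D. Each training state is a superposition of at most $D$ product vectors, so its Schmidt rank across $\mathcal X|\mathcal F$ is at most $D$. The output consists of copies of $U$ applied to a purification of $\sigma$.

By a Chernoff bound, $\frac{1+\gamma}{1-\gamma}N+C\log(2/\epsilon)$ such copies yield $N$ examples, except with probability $\epsilon$. Rescaling $\gamma$ and $\epsilon$ by constants proves part 2.

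For part 3, run the same construction with $D=8$, $d'=2d$ and $K=\lceil2/\gamma\rceil$. Now $\sigma\ge\bar\rho/2$. The construction needs $m$ copies of each of $t=O(d)$ states, where $m\ge C_1(d/\epsilon)^\gamma$ and $tm\le C_0'N+Cd^{1+\gamma}\epsilon^{-\gamma}$ with $C_0'$ absolute.

Each of these states has its marginal supported on a $D$-dimensional subspace of $\mathcal H_{\mathcal X}$, where it is at most $D\tau_D$. By Lemmas 3 and 1, $mD(D+1)$ rank-one copies give $mD(D-1)$ copies of the data of $\tau_D$ on that subspace. Steering with $p=1/D$ gives the required $m$ copies, except with probability $e^{-cm}$.

The added error is at most $Ct(m^{-K/2}+e^{-cm})$, which is at most $\epsilon$ for large $C_1$. The number of copies grows by the factor $D(D+1)=72$. Rescaling $\epsilon$ proves part 3. ∎

## F. Resource Requirements for Conversion

We prove Theorem 2. The first bound uses the block structure behind (1).

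The input marginals are supported on a subspace of dimension $s$, with $1\le s\le rt$. If $s=d$ there is nothing to prove. Otherwise, let $U$ be the identity on this subspace and Haar-random on its complement. The data are the same for all these $U$, and hence so is the output of the conversion.

The first output system must have fidelity at least $1-\epsilon$ with every $\Phi_U$. The nonzero eigenvalues of $\mathbb E\,\Phi_U$ are $s/d$ and $1/(d(d-s))$, and the first is the larger. Thus $1-\epsilon\le s/d\le rt/d$.

For the second bound, we may assume $\epsilon<1/9$. Compare $U=\mathbb 1$ with $U=e^{i\theta P}$, where $P$ is a nonidentity Pauli operator and $\cos^{2N}\theta=1/2$ with $0<\theta<\pi/2$. For any input, the two outputs have overlap at least $\cos\theta$. The two Choi states have overlap exactly $\cos\theta$.

Trace distance does not increase under channels, so

$$\sqrt{1-2^{-M/N}}\ \ge\ \frac1{\sqrt2}-2\epsilon.$$

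Squaring gives $2^{-M/N}\le\frac12(1+4\sqrt2\,\epsilon)$. Hence $M/N\ge1-\log_2(1+4\sqrt2\,\epsilon)\ge1-9\epsilon$. ∎

## G. Information in Product Data

We prove Theorem 3. The data are pure given $U$, so their Holevo information is the entropy of their average over $U$. Let $h(j,k)$ be this entropy, in bits, for $j$ product inputs and $k$ Choi states, averaged over the product inputs. We claim that

$$2\,[h(j+1,k)-h(j,k)]\ \ge\ h(j,k+1)-h(j,k). \tag{S6}$$

Fix the first $j$ inputs. Let $O$ hold their outputs and $k$ Choi states. Let $\mathcal Y\mathcal R$ hold one more Choi state, and let $E$ purify the average state of $O\mathcal Y\mathcal R$.

Measure $\mathcal R$ in the computational basis, with outcome $Z$, or in the Hadamard basis, with outcome $X$. For mutually unbiased bases, the uncertainty relation with quantum memory [19] states that

$$S(X|E)+S(Z|E)\ \ge\ n+S(\mathcal R|E).$$

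Each outcome is uniform and leaves $\mathcal Y$ holding $U$ applied to the corresponding basis state. After averaging over the first $j$ inputs, the left side equals $2n+2h(j+1,k)-2h(j,k+1)$.

Since $U$ is unitary, $\mathcal Y$ is maximally mixed and independent of $O$. Thus $S(\mathcal RE)=S(O\mathcal Y)=S(O)+n$, and the right side averages to $2n+h(j,k)-h(j,k+1)$. This proves (S6).

Let $H(a,b)$ be the mean of $h(j,k)$ for independent Poisson variables $j$ and $k$ of means $a$ and $b$. By (S6), $2\partial_aH\ge\partial_bH$. So $H(2s,N-s)$ is nondecreasing in $s$, and $H(2N,0)\ge H(0,N)$.

Both $h(\cdot,0)$ and $h(0,\cdot)$ vanish at zero. They are nondecreasing by data processing and concave by strong subadditivity. Jensen's inequality gives $I_{\rm prod}(2N)\ge H(2N,0)$. Moreover, for $k$ Poisson of mean $N$,

$$H(0,N)\ \ge\ I_{\rm Choi}(N)\,\mathbb E\min(k/N,1)=I_{\rm Choi}(N)\Big(1-\frac{N^Ne^{-N}}{N!}\Big).$$

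Stirling's bound $N!\ge\sqrt{2\pi N}\,N^Ne^{-N}$ gives the stated inequality.

To see that the factor two is optimal, take the Haar prior. The average of $\Phi_U^{\otimes N}$ has purity $\mathbb E|\mathrm{Tr}\,U|^{2N}/d^{2N}\le N!/d^{2N}$. Hence $I_{\rm Choi}(N)\ge N(2n-\log_2N)$. Any $M$ unentangled outputs carry at most $Mn$ bits. Matching $I_{\rm Choi}(N)$ therefore requires $M\ge(2-o(1))N$ whenever $\log N=o(n)$. ∎
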